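# How Much Leader Mass Can Follower Interactions Save? Sharp Limits in Leader-Follower Density Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In leader-follower density control, interactions among the followers can lower the leader mass that makes a target density feasible. We ask how large this saving can be over all bounded odd interaction kernels, when the leaders are driven to a fixed profile without measuring the followers. On the circle we give an exact formula for the least mass that feasibility alone requires. It vanishes for von Mises targets. We then require that every feasible target be attracting, as it is for non-interacting followers. For a class of targets with concentration $\kappa$ that includes the von Mises densities, the largest relative saving is then of order $\kappa^{-1/2}$ as $\kappa\to\infty$. We find the sharp constant and a kernel that attains it. The lower bound assumes only local attraction, while the optimal kernel gives global attraction. For gradient kernels in dimension $d=2,3$, the sharp order is $\kappa^{-2/(d+3)}$.

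## I. Introduction

When a few controlled agents must shape a large population, a basic design question is how many of them are needed [2], [3]. In continuum models the answer is a leader mass. For followers that diffuse independently, this mass is explicit [2], and every target that can be held with it is also reached from any initial state.

Di Lorenzo, Maffettone and di Bernardo [1] extended the feasibility test to interacting followers. They observed numerically that cohesion can reduce the required mass. They also gave a sufficient condition for local stability, which for von Mises targets needs a concentration $\kappa<2$. It is natural to try to improve both findings at once, with a kernel that saves much of the mass and a theorem stating that its feasible targets are stable.

We determine how far such an improvement can go. For the von Mises targets of [1], the largest fraction of the leader mass that can be saved while all feasible targets remain attracting is

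$$
\frac{2}{\sqrt{3(1+\ell^{-2})\kappa}}+O(\kappa^{-3/5}),\qquad \kappa\to\infty,
$$

where $\ell$ is the range of the leaders' repulsion. Without the stability requirement, the whole mass can be saved.

### A. Related works and main contributions

The closest works are [1] and [2], where the kernels are given. Phase transitions for a given kernel are studied in [5], [6], [8]. Our Lemma 1 collects standard free-energy arguments from that literature, including the use of Pinsker's inequality [6], [7]. Unstable mean-field equilibria can be stabilized locally by feedback acting on one species [4]. That approach measures the state of all species, which the controller of [1] does not.

Pair potentials have been designed numerically for self-assembly [10], and our use of Fourier positivity is in the spirit of linear programming bounds for energies [11]. The Appendix builds on the solvability of the attractive logarithmic kernel [9], [8, Remark 1.3]. We know of no earlier lower bound on the leader mass that holds uniformly over follower kernels.

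Our contributions, all for the model and controller of [1], are the following.

1. On the circle, we compute the least leader mass for feasibility over all kernels, and exhibit targets for which no kernel helps appreciably (Theorem 1).
2. For even, concentrated targets, we compute to leading order the least mass compatible with attraction of all feasible targets (Theorem 3). When the feasibility constraint is tightest at the target's peak, we obtain the sharp saving and an asymptotically optimal kernel (Theorem 2). This is the main result.
3. For any target on the circle, we bound the mass from below if the target and the uniform density are both globally attracting. For wrapped Cauchy targets, an arbitrarily small mass suffices for this (Theorem 4).
4. For gradient kernels and the same kind of target as in Theorem 2, we find the sharp order of the saving in dimensions two and three (Theorem 5).

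Section II states the problem. Section III treats feasibility, Section IV stability, and Section V higher dimensions. Section VI concludes.

## II. Model and Problem Statement

On the circle $\mathcal S=[-\pi,\pi]$, the leader and follower densities of [1] obey

$$
\rho^L_t+(\rho^Lu)_x=0,\qquad
\rho^F_t+\big[\rho^F(f^{FL}*\rho^L+f^{FF}*\rho^F)\big]_x=D\rho^F_{xx}.
$$

Their masses are $M^L$ and $M^F$, and $D>0$. We allow $f^{FF}$ to be any bounded odd function. The leaders' kernel is $f^{FL}=-G'$, where

$$
G(x)=\ell\,\frac{\cosh((\pi-|x|)/\ell)}{\sinh(\pi/\ell)} .
$$

It satisfies $LG=2\delta_0$ for $L=\ell^{-2}-\partial_x^2$, whose symbol is $\lambda_k=\ell^{-2}+k^2$.

We write $\langle\phi\rangle$ for the mean of $\phi$ over $\mathcal S$, and set

$$
\hat\phi_k=\langle\phi e^{-ikx}\rangle,\qquad \|\phi\|_1=\langle|\phi|\rangle,\qquad \phi\star\chi=\frac{\phi*\chi}{2\pi}.
$$

From now on a *density* is a nonnegative function of mean one, and a *target* is a positive $C^2$ density. Put $p=2\pi\rho^F/M^F$, and define zero-mean potentials by $DV_x=-f^{FL}*\rho^L$ and $DW'=-M^Ff^{FF}$. Then

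$$
p_t=D\big[p_x+p\,(V+W\star p)_x\big]_x. \tag{1}
$$

As $f^{FF}$ varies, $W$ ranges over all even, zero-mean Lipschitz functions. We call the pair $(W,M^L)$ a *swarm*.

The steady states of (1) are the densities for which $\log p+V+W\star p$ is constant. Write $\psi_p=\log p-\langle\log p\rangle$. A target $\bar p$ therefore determines $V=-\psi_{\bar p}-W\star\bar p$, and with it the leader profile $\bar\rho^L=M^L/2\pi+\frac D2LV$. The target is *feasible* if $\bar\rho^L\ge0$, that is, if

$$
M^L\ge\pi D\,N(\bar p,W),\qquad N(p,W):=\max_x L(\psi_p+W\star p). \tag{2}
$$

This is [1, Theorem 1] in our notation. The controller of [1], with gain $K>0$, produces

$$
\rho^L(\cdot,t)=\bar\rho^L+(\rho^L_0-\bar\rho^L)e^{-Kt}. \tag{3}
$$

We take (3) as the leaders' motion. Initial data are continuous and nonnegative.

### A. Problem Statement

**Definition 1 (Reliable Swarm).** A feasible target is *locally attracting* if, when $\rho^L_0=\bar\rho^L$, all follower densities that start sufficiently close to it in $\mathcal L^2$ converge to it in $\mathcal L^2$. It is *globally attracting* if convergence holds for all initial data of both populations. A swarm is *locally* (*globally*) *reliable* if each of its feasible targets is locally (globally) attracting.

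For a reliable swarm, passing the feasibility test is enough to guarantee convergence. Given $\bar p$, let $M_{\rm feas}$ be the infimum of $M^L$ over all swarms for which $\bar p$ is feasible. Let $M_{\rm loc}$ and $M_{\rm glob}$ be the same infimum restricted to locally and to globally reliable swarms. Non-interacting followers are globally reliable by Lemma 1 below, so

$$
M_{\rm feas}\le M_{\rm loc}\le M_{\rm glob}\le M_{\rm nom}:=\pi D\,N(\bar p,0).
$$

Our problem is to compare the first three masses with the nominal one. Throughout, $z_k$ denotes the $k$th Fourier coefficient of $\bar p$.

**Remark 1.** The normalization $M^L+M^F=1$ of [1] only adds the restriction $M^L<1$, because $M^F$ can be absorbed into $f^{FF}$. All four masses are proportional to $D$, so the restriction is inactive when $D$ is small enough that $M_{\rm nom}<1$.

## III. Feasibility Analysis

We use the minimax theorem [12] in the following form. For a separately continuous, separately affine function on a product of two convex sets, one of them compact, the infimum and supremum can be exchanged.

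**Theorem 1 (Least Feasible Mass).** *For every target,*

$$
M_{\rm feas}=\pi D\max_\nu\int L\psi_{\bar p}\,d\nu ,
$$

*where $\nu$ ranges over the probability measures with $\operatorname{Re}\big(z_k\int e^{ikx}d\nu\big)=0$ for all $k\ge1$.*

*Proof.* The maximum over $x$ in (2) equals the maximum, over all probability measures $\nu$, of

$$
\int L\psi_{\bar p}\,d\nu+2\sum_{k\ge1}\lambda_k\hat W_k\operatorname{Re}\Big(z_k\int e^{ikx}d\nu\Big).
$$

The series converges absolutely because $W$ and $L\bar p$ are square integrable. Probability measures form a weakly compact set, so we may minimize over $W$ first. That infimum is $-\infty$ unless all the real parts vanish. ∎

### A. Examples

For the von Mises target $\bar p\propto e^{\kappa\cos x}$, we have $M_{\rm nom}=\pi D\lambda_1\kappa$. The choice $W=-(\kappa/z_1)\cos x$ gives $N(\bar p,W)=0$, so $M_{\rm feas}=0$.

At the other extreme, let $\bar p=1+\tanh y$ with $y=\kappa\sin x$. Since $\bar p-1$ is odd, $\nu=\delta_0$ is admissible. Moreover,

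$$
L\psi_{\bar p}=\kappa^2\cos^2x\,\operatorname{sech}^2y+y(1-\tanh y)+\ell^{-2}\psi_{\bar p}.
$$

We have $y(1-\tanh y)\le1$, $\log\bar p\le1$ and $\langle\log\bar p\rangle\le0$. Hence $L\psi_{\bar p}\le L\psi_{\bar p}(0)+\lambda_1$ and $L\psi_{\bar p}(0)\ge\kappa^2$. It follows that $M_{\rm feas}\ge(1-\lambda_1/\kappa^2)M_{\rm nom}$.

## IV. Stability Analysis

We begin with a lemma on the free energy

$$
\mathcal F_V(p)=\langle p\log p\rangle+\langle Vp\rangle+\tfrac12\langle p\,(W\star p)\rangle .
$$

**Lemma 1.** *Let $\bar p$ be feasible, with potential $V$.*

*(a) If $\bar p$ is globally attracting, it minimizes $\mathcal F_V$ among targets. If it is locally attracting, then for all smooth zero-mean $\eta$,*

$$
\sum_{k\ne0}\hat W_k|\hat\eta_k|^2\ge-\langle\eta^2/\bar p\rangle. \tag{4}
$$

*(b) If $\bar p$ is the only steady state for $V$, it is globally attracting.*

*(c) If $\operatorname{osc}W:=\max W-\min W<2$, or if all $\hat W_k\ge0$, the swarm is globally reliable.*

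*Proof.* Put $\Xi=V+W\star p$. Along (1) and (3), with $V$ now depending on time,

$$
\frac{d}{dt}\mathcal F_V(p)=-D\,I(t)+\langle V_tp\rangle,\qquad
I=4\Big\langle e^{-\Xi}\,\big|\partial_x\sqrt{pe^{\Xi}}\big|^2\Big\rangle .
$$

(a) With the leaders at rest, $\mathcal F_V$ is nonincreasing. It is also continuous in $\mathcal L^2$. Hence $\mathcal F_V(p_0)\ge\mathcal F_V(\bar p)$ whenever $p_0$ is attracted to $\bar p$. The second variation at $\bar p$ gives (4).

(b) The free energy is bounded below and $V_t$ decays exponentially, so $I$ is integrable in time. The drift is bounded and the mass is conserved, so $p$ is bounded and uniformly Hölder continuous in $(x,t)$ for $t\ge1$ [13]. Given $t_j\to\infty$, choose $t_j'$ with $t_j'-t_j\to0$ and $I(t_j')\to0$. By Poincaré's inequality, every uniform limit $q$ of $p(\cdot,t_j)$ has $qe^{V+W\star q}$ constant. Thus $q=\bar p$.

(c) Let $p,q$ be steady states for the same $V$, and let $\eta=p-q$. Applying Pinsker's inequality in both directions gives

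$$
\|\eta\|_1^2\le\langle\eta\log(p/q)\rangle=-\langle\eta\,(W\star\eta)\rangle .
$$

The right side is at most $\frac12(\operatorname{osc}W)\|\eta\|_1^2$, since any constant may be subtracted from $W$. It is nonpositive if all $\hat W_k\ge0$. In either case $\eta=0$, and (b) applies. ∎

The uniform density is feasible for every swarm. Applying (4) to it with $\eta=\cos kx$ shows that every locally reliable swarm satisfies

$$
\hat W_k\ge-1\qquad\text{for all }k. \tag{5}
$$

### A. Concentrated targets

**Assumption 1.** The target is $\bar p\propto e^{\kappa U}$, where $U$ is smooth, even and of zero mean. It attains its maximum only at $0$, and this maximum is nondegenerate.

**Assumption 2.** The function $LU$ also attains its maximum only at $0$, and this maximum is nondegenerate.

Assumption 2 says that the nominal leader profile vanishes at the peak of the target. Both assumptions hold for $U=\cos x$. Below, $\kappa$ is large and all constants depend only on $U$ and $\ell$. In particular, they do not depend on $W$.

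Laplace's method gives $\langle x^2\bar p\rangle\le C/\kappa$, and therefore

$$
1-Ck^2/\kappa\le z_k\le1. \tag{6}
$$

Put $m=M^L/(\pi D)$. If $\bar p$ is feasible, averaging (2) against any even density $\nu$ yields

$$
m\ge\kappa\langle\nu\,LU\rangle+\sum_{k\ne0}\lambda_k\hat W_kz_k\hat\nu_k. \tag{7}
$$

**Theorem 2 (Sharp Saving).** *Under Assumptions 1 and 2, let $A=-(LU)''(0)$. For all large $\kappa$,*

$$
2\sqrt{\frac{A\kappa}{3}}-C\;\le\;\frac{M_{\rm nom}-M_{\rm glob}}{\pi D}\;\le\;\frac{M_{\rm nom}-M_{\rm loc}}{\pi D}\;\le\;2\sqrt{\frac{A\kappa}{3}}+C\kappa^{2/5}.
$$

*The saving on the left is achieved by $(1-\kappa^{-1/2})W^*$, where*

$$
W^*(x)=-2\big(1-x^2/b^2\big)_+^2+\text{const},\qquad b=\Big(\frac{48}{A\kappa}\Big)^{1/4}.
$$

*Proof.* Write $N_0=\kappa LU(0)=M_{\rm nom}/(\pi D)$, which is positive because $LU$ has zero mean. The choice of $b$ gives

$$
2\sqrt{A\kappa/3}=8/b^2,\qquad A\kappa/2=24/b^4 .
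$$

We first prove the last inequality. Take a locally reliable swarm for which $\bar p$ is feasible. We may assume $m\le N_0$. The plan is to show that a particular two-peaked target is also feasible, and then to use its stability.

*Step 1: the low modes of $W$ are bounded.* Let $n=\lfloor\kappa^{3/10}\rfloor$, and let $J$ be the Jackson kernel, the density proportional to $[\sin(\lfloor n/2\rfloor x/2)/\sin(x/2)]^4$. It is an even trigonometric polynomial of degree at most $n$, with $0\le\hat J_k\le1$ and $\langle x^2J\rangle\le C/n^2$.

Apply (7) with $\nu=J$. The first term is at least $N_0-C\kappa/n^2\ge N_0-Cn^3$. By (6), $z_k\in[\frac12,1]$ for $|k|\le n$. By (5), the negative terms of the sum total at most $Cn^3$ in absolute value. Since $m\le N_0$, the positive terms obey a bound of the same form. Hence

$$
m\ge N_0-Cn^3\ge N_0/2,\qquad \sum_{k\ne0}\lambda_k|\hat W_k|\hat J_k\le Cn^3. \tag{8}
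$$

*Step 2: a two-peaked target is feasible.* Let $J_\pm=J(\cdot\pm b/2)$ and

$$
q=\theta+(1-\theta)\frac{J_++J_-}{2},\qquad\theta=R\kappa^{-1/10},
$$

with $R$ a constant to be fixed. For large $\kappa$ we have $\theta\le\frac12$, $\theta\le q\le2n+1$ and $\|q''\|_\infty\le Cn^3$.

A nonnegative periodic $C^2$ function satisfies $(q')^2\le2q\|q''\|_\infty$, by Taylor's formula. Thus $-(\log q)''\le3\|q''\|_\infty/\theta$. Also $\psi_q\le\log((2n+1)/\theta)$, and $|L(W\star q)|\le Cn^3$ by (8). Therefore

$$
N(q,W)\le C_1n^3/\theta\le C_1\kappa/R,
$$

with $C_1$ independent of $R$. Fix $R$ so that the right side is at most $N_0/2$. By (8), $q$ is feasible, and so it is locally attracting.

*Step 3: moving mass between the peaks.* Let $\eta=(J_+-J_-)/2$. Then $\|\eta\|_1\le1$ and $|\eta|\le q/(1-\theta)$. Inequality (4) at $q$ gives

$$
\sum_{k\ne0}\hat W_k\sin^2(kb/2)\hat J_k^2\ge-\frac1{1-\theta}.
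$$

Let $T(x)=\frac{2\pi}b(1-|x|/b)_+$ and $\nu=T\star J\star J$. This is an even density with $k^2\hat\nu_k=4b^{-2}\sin^2(kb/2)\hat J_k^2$. Hence

$$
\sum_{k\ne0}k^2\hat W_k\hat\nu_k\ge-\frac4{b^2(1-\theta)}. \tag{9}
$$

*Step 4: returning to $\bar p$.* Let $z=\min_{|k|\le n}z_k$, so that $0\le1-z\le Cn^2/\kappa$. For $|k|\le n$, write

$$
\lambda_kz_k=zk^2+e_k,\qquad 0\le e_k\le\ell^{-2}+(1-z)k^2 .
$$

Apply (9) to the first part and (5) to the second. Since $0\le\hat\nu_k\le1$ and $k^2\hat\nu_k\le4/b^2$,

$$
\sum_{k\ne0}\lambda_k\hat W_kz_k\hat\nu_k\ge-\frac4{b^2(1-\theta)}-2n\Big(\ell^{-2}+\frac{4(1-z)}{b^2}\Big)\ge-\frac4{b^2}-C\kappa^{2/5}.
$$

Convolution with $J$ changes $LU$ by $O(n^{-2})$, and $\langle x^2T\rangle=b^2/6$. Therefore

$$
\kappa\langle\nu\,LU\rangle\ge N_0-\frac{A\kappa b^2}{12}-C\kappa(b^4+n^{-2})\ge N_0-\frac4{b^2}-C\kappa^{2/5}.
$$

Now (7) gives $m\ge N_0-8/b^2-C\kappa^{2/5}$, as claimed.

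*Step 5: the optimal kernel.* It remains to prove the first inequality. The function $W^*$ has a Lipschitz derivative and oscillation $2$. Put $Q(x)=-8/b^2+24x^2/b^4$. Then $-(W^*)''$ equals $Q$ for $|x|<b$ and vanishes for $|x|>b$. Thus

$$
LW^*\le\min\{Q,\,16/b^2\}+2\ell^{-2}.
$$

The circular distance from $x$ to $y$ is at most $|x-y|$. Since $\bar p$ is even and $b^{-4}\langle x^2\bar p\rangle\le C$, convolution gives

$$
L(W^*\star\bar p)\le\min\{Q,\,16/b^2\}+C. \tag{10}
$$

By Assumption 2, there is $c_0>0$ such that

$$
\kappa LU\le N_0-24x^2/b^4+C\kappa x^4\qquad\text{and}\qquad\kappa LU\le N_0-c_0\kappa x^2 .
$$

For $x^2\le Ab^2/(2c_0)$, we have $\kappa x^4\le C$, and we add the first bound to the $Q$ alternative in (10). For the remaining $x$, we have $c_0\kappa x^2\ge24/b^2$, and we add the second bound to the other alternative. Both cases give

$$
N(\bar p,W^*)\le N_0-8/b^2+C .
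$$

Multiplying $W^*$ by $1-\kappa^{-1/2}$ changes $N$ by $O(1)$, because $\|LW^*\|_\infty\le C\sqrt\kappa$. The resulting swarm is globally reliable by Lemma 1(c). ∎

For von Mises targets, $A=\lambda_1$ and $N_0=\lambda_1\kappa$, which gives the formula in the Introduction.

**Remark 2 (Physical Interpretation).** Attraction helps by compressing the peak. If its potential well is too deep, however, the followers can no longer be held in two equal groups, because one group drains the other. The best compromise is the short-range force $f^{FF}\propto-x(b^2-x^2)_+$. The proof also locates the failure. If a swarm holds $\bar p$ with less mass than the theorem allows, then the uniform density or $q$ is feasible but not locally attracting. Neither of these targets depends on the kernel.

**Remark 3.** For the strong Morse interaction simulated in [1], with $\ell_r=\pi/15$, $\ell_a=\pi/2$, $\zeta=2$ and $D=0.16$,

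$$
\hat W_1=\frac{M^F}{\pi D}\Big(\frac{\ell_r}{1+\ell_r^2}-\frac{\zeta\ell_a}{1+\ell_a^2}\Big)\approx-1.40\,M^F .
$$

At the reported lower threshold $M^L\approx0.25$, this violates (5). That swarm is therefore not locally reliable.

Without Assumption 2 we can still determine the leading order.

**Theorem 3 (Leading Order).** *Under Assumption 1, as $\kappa\to\infty$, both $M_{\rm loc}/(\pi D\kappa)$ and $M_{\rm glob}/(\pi D\kappa)$ converge to*

$$
\Lambda=\max\Big\{\int LU\,d\nu:\ \nu\text{ a probability measure},\ \int\cos kx\,d\nu\ge0\ \text{ for all }k\Big\}.
$$

*Proof.* Take an even maximizer and convolve it with a Fejér kernel of fixed degree $n$, obtaining a density $\nu_n$. For locally reliable swarms, (5)–(7) give $m\ge\kappa\langle\nu_nLU\rangle-Cn^3$ when $\kappa$ is large. Letting $\kappa\to\infty$ and then $n\to\infty$ proves the lower bound.

For the upper bound, the minimax theorem gives $\Lambda=\inf_P\max_xL(U+P)$, where $P$ ranges over the finite sums $\sum_{k\ge1}c_k\cos kx$ with $c_k\ge0$. For each such $P$, the kernel $W=\kappa P$ gives a globally reliable swarm by Lemma 1(c). By (6), $N(\bar p,\kappa P)/\kappa\to\max_xL(U+P)$. ∎

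**Remark 4.** Suppose $LU$ is maximal only at $\pm x_0\ne0$. Then $\Lambda<\max LU$, since $\cos kx_0<0$ for some $k$, and a fixed fraction of the mass can be saved. An example is $U=\cos x-\varepsilon\cos2x$ with $\lambda_1/(4\lambda_2)<\varepsilon<1/4$. Thus Assumption 2 cannot be dropped from Theorem 2.

### B. Arbitrary targets

We next give a non-asymptotic bound, which asks for global attraction of only two targets. It involves the asymmetry of the Kullback–Leibler divergence,

$$
\Delta(\bar p)=D_{KL}(\bar p\,\|\,1)-D_{KL}(1\,\|\,\bar p)=\langle(\bar p+1)\log\bar p\rangle .
$$

This quantity vanishes for the wrapped Cauchy densities

$$
P_a(x)=\frac{1-a^2}{1-2a\cos x+a^2},\qquad 0\le a<1,
$$

for which both divergences equal $-\log(1-a^2)$.

**Theorem 4 (Entropy Bound).**

*(a) If $\bar p$ and the uniform density are both globally attracting for a swarm, then*

$$
M^L\ge\frac{6D}{\pi}\,|\Delta(\bar p)| .
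$$

*In particular, $M_{\rm glob}$ obeys this bound.*

*(b) For every $a\in(0,1)$ and every $M^L>0$, there is a smooth attractive kernel for which $P_a$ and the uniform density are both feasible and globally attracting.*

*Proof.* (a) Substituting $W\star\bar p=-\psi_{\bar p}-V$ into the free energy gives

$$
2\mathcal F_0(\bar p)=\Delta-\langle V\bar p\rangle,\qquad 2\mathcal F_V(\bar p)=\Delta+\langle V\bar p\rangle .
$$

By Lemma 1(a), $\mathcal F_0(\bar p)\ge\mathcal F_0(1)=0$ and $\mathcal F_V(\bar p)\le\mathcal F_V(1)=0$. Hence $|\Delta|\le-\langle V\bar p\rangle\le-\min V$.

Now $DV=G*\bar\rho^L-M^L\langle G\rangle$ with $\bar\rho^L\ge0$. Writing $t=\pi/\ell$ and using $t/\sinh t\ge1-t^2/6$, we obtain

$$
-D\min V\le M^L(\langle G\rangle-\min G)=\pi M^L\Big(\frac1{t^2}-\frac1{t\sinh t}\Big)\le\frac{\pi M^L}6 .
$$

Part (b) is proved in the Appendix. ∎

Part (b) makes no claim about the swarm's other feasible targets.

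## V. Extension to Higher Dimensions

Consider the torus $[-\pi,\pi]^d$ with $d=2,3$, and put $s=d+1$. The leaders' kernel is the periodization of $(x/|x|)e^{-|x|/\ell}=-\nabla(\ell e^{-|x|/\ell})$. Follower kernels are gradients of even Lipschitz potentials, a class that contains the Morse kernels of [1]. Targets are smooth, and means and convolutions are normalized as before.

The Fourier coefficients of the leaders' potential are $1/(\gamma_d\lambda_k)$, where

$$
\lambda_k=(\ell^{-2}+|k|^2)^{s/2},\qquad\gamma_d=\pi^{s/2}/\Gamma(s/2).
$$

Thus (2) holds with $\gamma_d$ in place of $\pi$ and with $L=B^{s/2}$, where $B=\ell^{-2}-\nabla^2$. With $m=M^L/(\gamma_dD)$, Lemma 1 and (5)–(7) hold with the same proofs. Assumptions 1 and 2 are satisfied, for instance, by $U=\sum_i\cos x_i$.

**Theorem 5 (Sharp Order).** *In this setting, under Assumptions 1 and 2, there are $c,C>0$ such that, for large $\kappa$,*

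$$
c\,\kappa^{-2/(d+3)}\le1-\frac{M_{\rm glob}}{M_{\rm nom}}\le1-\frac{M_{\rm loc}}{M_{\rm nom}}\le C\kappa^{-2/(d+3)} .
$$

*Proof.* Again write $N_0=\kappa LU(0)$.

For the first inequality, take $W=-\frac1{2d}\sum_i\cos nx_i$ with $n=\lfloor\varepsilon\kappa^{1/(s+2)}\rfloor$. Its oscillation is $1$, so the swarm is globally reliable. Put $\lambda=(\ell^{-2}+n^2)^{s/2}$. By (6) and $\cos y\ge1-y^2/2$,

$$
L(W\star\bar p)\le-\lambda/4+\lambda n^2|x|^2 .
$$

Since $\kappa LU\le N_0-c_0\kappa|x|^2$, a small fixed $\varepsilon$ gives $N(\bar p,W)\le N_0-\lambda/4$. As $\lambda$ has order $\kappa^{s/(s+2)}$, the first inequality follows.

For the last inequality, take a locally reliable swarm with $\bar p$ feasible and $m\le N_0$. Applying (5)–(7) to a product of Fejér kernels of large fixed degree gives $m\ge N_0/2$.

Let $n=\kappa^{1/(s+2)}$, and let $g$ be the density proportional to the periodization of $\exp(-\sqrt{1+n^2|x|^2})$. It is even and satisfies

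$$
\langle|x|^2g\rangle\le C/n^2,\qquad|\partial^\alpha g|\le Cn^{|\alpha|}g\quad(|\alpha|\le4).
$$

Set $w=B^{s/4}(g-1)$. The moment inequality $\|B^t\phi\|_1\le C\|B\phi\|_1^t\|\phi\|_1^{1-t}$, valid for $0<t\le1$ [14, Section 2.6], gives $\|w\|_1^2\le Cn^s$. For a small constant $\tau>0$, define

$$
\sigma=\frac{|w|}{\|w\|_1},\qquad q=1-\tau+\tau\,g\star\sigma\star\bar p,\qquad\eta=g\star w\star\bar p .
$$

We check that $q$ is feasible. Feasibility of $\bar p$ gives $L(W\star\bar p)\le m-\kappa LU\le C\kappa$. Convolving with the density $g\star\sigma$ gives $L(W\star q)\le C\tau\kappa$.

Next, $|\partial^\alpha q|\le Cn^{|\alpha|}q$ for $|\alpha|\le4$, so $\|B^2\psi_q\|_\infty\le Cn^4$. The operator $L$ is either $B^2$ or $B^{-1/2}B^2$, and $B^{-1/2}$ is convolution with an integrable function. Hence $\|L\psi_q\|_\infty\le Cn^4=o(\kappa)$. For a small fixed $\tau$ we conclude that $N(q,W)\le N_0/2\le m$.

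Since $|\eta|\le\|w\|_1q/\tau$ and $\|\eta\|_1\le\|w\|_1$, inequality (4) at $q$ gives

$$
\sum_{k\ne0}\hat W_k|\hat\eta_k|^2\ge-\|w\|_1^2/\tau\ge-Cn^s .
$$

The even density $\nu=g\star g\star g\star g\star\bar p$ has second moment $O(n^{-2})$, and $\lambda_kz_k\hat\nu_k=|\hat\eta_k|^2$ for $k\ne0$. By (7),

$$
m\ge N_0-C\kappa/n^2-Cn^s\ge N_0-C\kappa^{s/(s+2)} .
$$

Dividing by $N_0$ completes the proof. ∎

## VI. Conclusions

Follower interactions can make a von Mises target feasible with arbitrarily small leader mass. If feasibility is still to guarantee convergence, the fraction they can save tends to zero as the target concentrates. We found the exact rate and constant on the circle, and the exact rate for gradient kernels in dimensions two and three. Asking for global instead of local attraction changes neither.

The results have three main restrictions. First, the stability bounds concern leaders that settle at a fixed profile, and do not cover feedback from the followers. Second, Theorems 2, 3 and 5 are asymptotic, so they leave room for large savings at the moderate concentrations simulated in [1]. Third, those theorems require attraction of all feasible targets. We have not determined the least mass that makes a single von Mises target globally attracting, nor the sharp constant in Theorem 5.

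## Appendix

### A. Proof of Theorem 4(b)

For $0\le r\le1$, let

$$
H_r(x)=-\log(1-2r\cos x+r^2)=\sum_{k\ne0}\frac{r^{|k|}}{|k|}e^{ikx}.
$$

Then $\psi_{P_a}=H_a$ and $H_r\star P_a=H_{ra}$. Take $W=-\beta H_r$ with $0<\beta,r<1$, which is smooth and attractive. The target $P_a$ has potential $V_r=\beta H_{ra}-H_a$, and $N(P_a,W)\to(1-\beta)\max LH_a$ as $r\to1$. Fix $\beta$ so close to $1$ that $P_a$ is feasible for all $r$ near $1$.

By Lemma 1(b), it suffices to show that $P_a$ is the only steady state for $V_r$ when $r$ is near $1$. The argument also applies with $a=0$, which covers the uniform target. Suppose that steady states $p_r\ne P_a$ exist along a sequence $r\to1$. We may assume that $\mu_r=p_r\,dx/2\pi$ converges weakly to a probability measure $\mu$. Below, $|x-y|$ is the circular distance.

*Step 1: $\mu$ has no atoms.* We use a localized virial identity, as in Keller–Segel theory. For smooth $\xi$, stationarity gives

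$$
\int\xi'\,d\mu_r=\int\xi V_r'\,d\mu_r+\frac12\iint\big(\xi(x)-\xi(y)\big)W'(x-y)\,d\mu_r\,d\mu_r .
$$

We have $|W'(x)|\le\beta|\cot(x/2)|\le2\beta/|x|$. So the last term is at most $\beta\iint\omega\,d\mu_r\,d\mu_r$, where $\omega=|\xi(x)-\xi(y)|/|x-y|$ extends continuously to the diagonal.

Take $\xi=\delta\,\chi((x-x_0)/\delta)$, with $\chi$ smooth, compactly supported and $\chi'(0)=\max|\chi'|=1$. Let $r\to1$ and then $\delta\to0$. The function $\xi$ tends uniformly to zero, while $\xi'$ and $\omega$ converge boundedly to the indicators of $\{x_0\}$ and $\{(x_0,x_0)\}$. Thus $\mu\{x_0\}\le\beta\,\mu\{x_0\}^2$, which forces $\mu\{x_0\}=0$.

*Step 2: uniform convergence.* We follow the argument of Brezis and Merle [15]. By Step 1, there is $\delta>0$ such that all arcs of length $4\delta$ have $\mu_r$-mass at most $1/8$ for $r$ near $1$. Jensen's inequality, applied to the normalizing constant, gives $p_r\le\exp(-V_r+\beta H_r\star p_r)$. Also $H_r(x)\le2\log(\pi/|x|)$ for $r\ge1/4$.

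Let $\tilde\mu$ be the normalized restriction of $\mu_r$ to one such arc. For $x$ in the middle half of that arc, Jensen's inequality gives

$$
p_r(x)^2\le C_\delta\exp\Big(\frac12\int\log\frac{\pi}{|x-y|}\,d\tilde\mu(y)\Big)\le C_\delta\int\sqrt{\frac{\pi}{|x-y|}}\,d\tilde\mu(y).
$$

Hence $p_r$ is bounded in $\mathcal L^2$. Since $H_r\to H_1$ in $\mathcal L^2$, the functions $H_r\star p_r$ converge uniformly. So $p_r$ converges uniformly to a positive density $p$ with

$$
\log(p/P_a)=\beta H_1\star(p-P_a)+\text{const}. \tag{11}
$$

*Step 3: the limit is $P_a$.* Define a diffeomorphism of the circle by $e^{i\phi(x)}=(e^{ix}-a)/(1-ae^{ix})$. Then $\phi'=P_a$ and

$$
H_1(\phi(x)-\phi(y))=H_1(x-y)-\log P_a(x)-\log P_a(y).
$$

Consequently, if $\eta=P_a\cdot(g\circ\phi)$ has zero mean, then so does $g$, and

$$
H_1\star\eta=(H_1\star g)\circ\phi+\text{const}. \tag{12}
$$

Write $p=P_a\cdot(h\circ\phi)$. By (11) and (12), the density $h$ satisfies $h'=\beta h\,(H_1\star h)'$. Taking Fourier coefficients gives the triangular system of [9], [8, Remark 1.3]:

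$$
(k-\beta)\hat h_k=\beta\sum_{j=1}^{k-1}\hat h_j\hat h_{k-j},\qquad k\ge1 .
$$

Since $\beta<1$, induction gives $h=1$. Thus $p=P_a$.

*Step 4: contradiction.* Let $\eta=p_r-P_a=P_a\cdot(g\circ\phi)$. By (12),

$$
\langle\eta\,(H_r\star\eta)\rangle\le\langle\eta\,(H_1\star\eta)\rangle=\langle g\,(H_1\star g)\rangle\le\langle g^2\rangle=\langle\eta^2/P_a\rangle .
$$

Subtract the steady-state equations of $p_r$ and $P_a$, and use that $p_r\to P_a$ uniformly. This gives

$$
(1+o(1))\langle\eta^2/P_a\rangle=\langle\eta\log(p_r/P_a)\rangle=\beta\langle\eta\,(H_r\star\eta)\rangle\le\beta\langle\eta^2/P_a\rangle ,
$$

which is impossible for $\eta\ne0$ and $r$ near $1$. ∎
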